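# A Sharp Efficiency Bound for Significance and Conditional Independence Tests Based on U-Processes of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significance tests are often weighted by the covariate density, so that random denominators cancel and the density need not be bounded away from zero. This paper determines how much local power such constructions must lose. We consider tests based on a norm of a process whose influence function is that of an asymptotically centered $U$-process of order $k$. The norm is either Hilbertian, as for Cramér–von Mises tests, or satisfies a small-ball condition, which covers the usual density-weighted Kolmogorov–Smirnov tests. We work at smooth null laws, against root-$n$ alternatives in efficient directions. The best worst-case efficiency, over covariate densities whose values have approximately a given distribution, is one minus a Christoffel function of that distribution at zero. Polynomial density weights with a multiplier bootstrap attain it. If the ratio of the density to a known reference can vary by a factor $\kappa$, no such test guarantees efficiency above $\tanh^2\{(k-1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\}$. For homogeneous alternatives and densities with the value distribution of the $q$-variate normal, the bound is $(3/4)^{q/2}$ at order two, and it rises from zero to one near $\log k=q/4$. The same results hold for conditional independence.

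## 1 Introduction

Whether a group of covariates can be dropped from a nonparametric regression is one of the basic specification questions. Kernel tests go back to Fan and Li (1996), Lavergne and Vuong (2000), and Delgado and González Manteiga (2001). Later proposals use general regression methods or sieves; see Shah and Peters (2020), Lundborg et al. (2024), and Lee and Zhang (2026). For the related problem of conditional independence, Neykov et al. (2021) obtain minimax separation rates.

A kernel regression estimator divides by a density estimate, and the literature handles this random denominator in two ways. One keeps it, and either trims or assumes a lower bound on the density, following Robinson (1988). The other multiplies through by the density, following Powell et al. (1989), which turns the statistic into a $U$-statistic. Song and Yuan (2026) carry the second approach into the bootstrap. They combine the density weight with a nonparametric projection, with the aim of obtaining root-$n$ tests for covariates such as the normal and Student's $t$.

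The root-$n$ rate leaves the amount of local power open. Song and Yuan appeal to the admissibility results of Bierens and Ploberger (1997), but admissibility does not measure the cost of the weight. That a density weight is generally inefficient is familiar. The question here is whether another weight, projection or $U$-process can remove the loss, and what the smallest possible loss is.

We answer this question for tests of order $k$. These are norm tests whose influence function is that of an asymptotically centered $U$-process of order $k$, with a Hilbertian norm or a norm satisfying a small-ball condition. The kernels are otherwise arbitrary. They may depend on $n$, on the alternative, and on the conditional law of the other variables given the conditioning covariate. The tests of Song and Yuan have order two wherever their limit theory holds and their weighting functions are bounded. At smooth null laws and in efficient directions, we obtain three results.

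1. The minimax efficiency over designs with approximately a given distribution of density values is an explicit Christoffel quantity (Theorems 3.1 and 3.2). A polynomial in the density is an optimal weight.
2. Every test of fixed order has worst-case efficiency zero over smooth designs with the tails of the reference law. To guarantee a fixed efficiency when the density ratio can vary by a factor $\kappa$, the order must be at least a constant times $\sqrt\kappa$ (Corollary 3.1). A single trimmed denominator removes the loss (Remark 4.1).
3. For alternatives that are homogeneous in the conditioning covariate, the bound has closed forms for bivariate normal and Student profiles. For the $q$-variate normal profile, efficiency bounded away from zero requires order $e^{q/4-O(\sqrt q)}$ (Corollary 3.2 and Proposition 3.1).

The closest efficiency results that we know are of different kinds. Chamberlain (1992) gives unrestricted bounds for semiparametric regression, and Newey and Stoker (1993) study the efficiency of weighted average derivatives. Hall et al. (1990) optimize over difference estimators of a given order for a variance. The higher-order influence function estimators of Robins et al. (2008) and Liu et al. (2017) reach efficiency, but they invert an estimated Gram matrix. We know of no earlier sharp efficiency bound over all $U$-processes of a given order in this problem.

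Several ingredients are borrowed. Our Chebyshev least favorable measure is the extrapolation design of Hoel and Levine (1964). Randomized designs and polynomial duality are established lower-bound tools; see Wu and Yang (2019) and Aronow and Lopatto (2026). Lemma C.2 is a decoupling inequality in the style of de la Peña and Giné (1999). The attaining statistic uses pairwise differences, as in Honoré and Powell (2005), and the jackknife multiplier bootstrap of Chen and Kato (2020).

Section 2 sets up the problem and Section 3 states the bounds. Section 4 constructs the attaining test, and Section 5 treats conditional independence. Section 6 gives numerical values and Section 7 concludes. All proofs are in the appendices.

## 2 Testing procedures

We observe i.i.d. copies $\chi_1,\dots,\chi_n$ of $\chi=(Y,W^\top)^\top$, where $W=(X^\top,Z^\top)^\top$, $Y\in\mathbb R$, $X\in\mathbb R^q$ and $Z\in\mathbb R^p$. Put $m(X)=\mathbb E[Y|X]$ and $\epsilon=Y-m(X)$. The null hypothesis is
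$$H_0:\ \mathbb E[Y|W]=m(X)\quad a.s.$$
For $w=(x,z)$, write $1_x(X)=1(X\le x)$ and $1_z(Z)=1(Z\le z)$. The process of Song and Yuan (2026) has influence function
$$\zeta(\chi;w)=\epsilon f_X(X)g_w(W),\qquad g_w(W)=1_x(X)\left\{1_z(Z)-\frac{f_{Z|X}(Z|X)F_{Z|X}(z|X)}{\int f_{Z|X}^2(\bar z|X)\,d\bar z}\right\}.\tag{2.1}$$
The process of Delgado and González Manteiga (2001) has the same form, with $g_w=1_x(X)\{1_z(Z)-F_{Z|X}(z|X)\}$. In both cases $\mathbb E[g_w|X]=0$, and $g_w$ does not depend on $f_X$.

Call a map *smooth* if it has bounded derivatives of every positive order. Let $\mathscr N$ be the set of laws that have a Lebesgue density, satisfy $H_0$, and meet the following conditions: $f_X$ is bounded and smooth, $m$ is smooth, $x\mapsto f_{Z|X}(\cdot|x)$ is smooth as a map into $L^1(\mathbb R^p)$, and $\mathbb E[\epsilon^2|X]$ is bounded. No lower bound on $f_X$ is imposed.

Fix a reference law $P_0\in\mathscr N$ with covariate density $f_0$. Let $\mathscr R$ be the set of smooth functions $r>0$ that are constant outside a compact set and satisfy $\mathbb E_0r(X)=1$. Define
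$$dP_r=r(x)\,dP_0,\qquad \mathscr R_\kappa=\{r\in\mathscr R:\sup r\le\kappa\inf r\}.$$
Thus $P_r\in\mathscr N$ has covariate density $rf_0$ and the same law of $(Y,Z)$ given $X$ as $P_0$. The subscript $0$ refers to $r\equiv1$, and $|h|_r$ denotes the $L^2(P_r)$ norm.

For a bounded function $g$, put
$$s(\chi)=\epsilon\{g(W)-\mathbb E_0[g(W)|X]\}.$$
Scores of this form are the efficient directions of the problem. The local alternatives at $P_r$ are any laws $P_{r,n}$ with
$$\int\left\{\sqrt n\left(dP_{r,n}^{1/2}-dP_r^{1/2}\right)-\tfrac12s\,dP_r^{1/2}\right\}^2\to0.$$
With independent standard normal errors, an example is $Y=m(X)+n^{-1/2}\Psi(W)+\epsilon$ with $\Psi=g-\mathbb E_0[g|X]$. This has the form of the alternative $H_{1n}$ of Song and Yuan.

Fix $\alpha\in(0,1)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Put $\beta_\alpha(y)=\mathbb P(|N(y,1)|>z_{\alpha/2})$. The best two-sided level-$\alpha$ test has limiting power $\beta_\alpha(|s|_r)$. The *efficiency* $\operatorname{eff}(r)$ of a given test is the smallest $e\ge0$ such that
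$$\limsup_{n\to\infty}P_{r,n}^n(\text{reject})\le\beta_\alpha\big(\sqrt e\,|s|_r\big).$$
It is the fraction of the sample that the best two-sided test needs to match the given test.

Finally, for $k\ge2$ let $\mathscr U_k=\operatorname{span}\{t,\dots,t^{k-1}\}$. For a probability measure $\mu$ on a bounded subset of $(0,\infty)$, let $u_\mu$ be an $L^2(\mu)$ projection of the constant $1$ onto $\mathscr U_k$. Define
$$e_k(\mu)=\int u_\mu^2\,d\mu=\max_{u\in\mathscr U_k}\frac{(\int u\,d\mu)^2}{\int u^2\,d\mu}=1-\min_{\deg R\le k-1,\ R(0)=1}\int R^2\,d\mu.\tag{2.2}$$
The last minimum is the Christoffel function of $\mu$ at zero (Nevai, 1986). Rescaling $t$ leaves $e_k(\mu)$ unchanged.

## 3 Theoretical results

A test is built from a process $T_n$ with values in a closed subspace $\mathbb B$ of $l^\infty(\Pi)$, where $\Pi$ is any index set.

**Assumption 3.1.** Under $P_0$, the densities $f_0$, $f_{Z|X}$ and $f_{Y|W}$ are continuous and positive. The function $g$ is bounded, $x\mapsto g(x,\cdot)$ is smooth in the supremum norm, and $|s|_0>0$.

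**Assumption 3.2.** The following hold under each $P_r$, $r\in\mathscr R$.

(i) $\sqrt nT_n$ converges weakly to a tight centered Gaussian process $\mathbb G_r$. For each $w$, $\sqrt nT_n(w)=n^{-1/2}\sum_i\zeta_r(\chi_i;w)+o_p(1)$, with $\zeta_r(\cdot;w)$ centered and square integrable.

(ii) The test rejects when $S_n>\hat c_n$, where $S_n=\|\sqrt nT_n\|_r+o_p(1)$ and $\hat c_n=c_r+o_p(1)$. Here $\|\cdot\|_r$ is a continuous seminorm on $\mathbb B$, and $\mathbb P(\|\mathbb G_r\|_r\ge c_r)\le\alpha$.

(iii) For each $\kappa$, the seminorms $\|\cdot\|_r$ are equivalent uniformly over $r\in\mathscr R_\kappa$. Either they are all Hilbertian, or
$$\inf_{r\in\mathscr R_\kappa}\mathbb P(\|\mathbb G_r\|_r<c_r/2)>0.\tag{3.1}$$

**Assumption 3.3.** There are symmetric kernels $H_{n,w}\in L^2(P_0^k)$ such that, for every $w$:

(i) $\int H_{n,w}\,dP^k\to0$ for every $P\in\mathscr N$ that has a bounded density with respect to $P_0$;

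(ii) $k\int H_{n,w}(\cdot,\chi_2,\dots,\chi_k)\,dP_r^{k-1}\to\zeta_r(\cdot;w)$ in $L^2(P_0)$ for every $r\in\mathscr R$.

A test satisfying Assumptions 3.2 and 3.3 is said to have *order $k$*.

Assumption 3.2 records the usual conclusions of a limit theorem and a bootstrap theorem. It allows the Cramér–von Mises (CvM) norm to integrate against the unknown law of $W$. Assumption 3.3 is our formal meaning of having no random denominator. It holds if $T_n$ is a $U$-process of order $k$ with square-integrable kernels, its mean tends to zero on $\mathscr N$, and its linear representation holds in mean square. More generally, only the influence function has to come from such a process. The kernels need not be local, and they may depend on $P_0$ and $s$.

**Remark 3.1.** The CvM and Kolmogorov–Smirnov (KS) tests based on (2.1) have order two, provided that each $g_w$ is bounded and parts (i) and (ii) of Assumption 3.2 hold with a nonzero limit. Let $K_a=a^{-q}K(\cdot/a)$ for a bounded, even, compactly supported kernel $K$, let $a\to0$, and take
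$$H_{n,w}=\tfrac12(Y_1-Y_2)\{g_w(W_1)-g_w(W_2)\}K_a(X_1-X_2).$$
Its mean is $O(a)$ on $\mathscr N$, because $m$ is Lipschitz. Under $P_r$,
$$2\mathbb E[H_{n,w}|\chi_1]=g_w(W_1)\int K_a(X_1-x')\{Y_1-m(x')\}f_X(x')\,dx',$$
which converges in $L^2$ to (2.1). The CvM norms are Hilbertian and uniformly equivalent on $\mathscr R_\kappa$. For the KS norm, note that $\zeta_r=r\zeta_0$, so the covariance of $\mathbb G_r$ lies between $\kappa^{-3}$ and $\kappa^3$ times that of $\mathbb G_0$. Let $c>0$ be the $(1-\alpha)$-quantile of $\|\mathbb G_0\|_\infty$. Anderson's inequality bounds the infimum in (3.1) below by $\mathbb P(\|\mathbb G_0\|_\infty<\kappa^{-3}c/2)>0$.

The *profile* of a design $r$ is the information-weighted distribution of its values,
$$\mu_r(A)=\mathbb E_r[s^21\{r(X)\in A\}]/|s|_r^2.$$
Call a probability measure $\mu$ *normalized* if it has compact support in $(0,\infty)$ and $\int t^{-1}d\mu=1$. Let $t_-$ and $t_+$ be the extreme points of its support, and put $\kappa=t_+/t_-$. With $d_1$ the Wasserstein distance of order one, define
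$$\mathscr R(\mu,\eta)=\{r\in\mathscr R_\kappa:\ \sup r\le t_++\eta,\ d_1(\mu_r,\mu)\le\eta\}.$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. For every test of order $k$, every normalized $\mu$ and every $\eta>0$, there is an $r\in\mathscr R(\mu,\eta)$ such that*
$$\operatorname{eff}(r)\le e_k(\mu)+\eta.$$

The proof assigns independent density levels to many small cells. Centering under the null forces the response of the process in a cell to be a polynomial in that cell's level, with no constant term. The polynomial may depend on all the other levels, but decoupling shows that this dependence does not help. At some design, the component $\{1-u_\mu(r(X))\}s$ of the score is therefore almost invisible to the test. That component carries a share of the information close to $1-e_k(\mu)$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. For every normalized $\mu$,*
$$\lim_{\eta\downarrow0}\ \sup_{\text{tests of order }k}\ \inf_{r\in\mathscr R(\mu,\eta)}\operatorname{eff}(r)=e_k(\mu).$$
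*The supremum may be restricted to the tests of Section 4, which have asymptotic level $\alpha$ at every law in $\mathscr N$.*

The infimum over designs is essential, since a statistic that divides by a correct guess of the density is efficient at that guess. The next result takes the worst profile with a given range.

**Corollary 3.1.** *Suppose that Assumption 3.1 holds and $\kappa>1$. Every test of order $k$ satisfies*
$$\inf_{r\in\mathscr R_\kappa}\operatorname{eff}(r)\le e_k^*(\kappa):=\tanh^2\left\{(k-1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\}.$$
*Conversely, for any $t_0>0$ and $\eta>0$, some test of order $k$ has efficiency at least $e_k^*(\kappa)-\eta$ at every $r\in\mathscr R$ with values in $[t_0,\kappa t_0]$.*

In particular, $e_2^*(\kappa)=4\kappa/(\kappa+1)^2$, and $e_k^*(\kappa)\sim4(k-1)^2/\kappa$ as $\kappa\to\infty$ with $k$ fixed. Hence $\inf_{\mathscr R}\operatorname{eff}=0$ for every test of fixed order. A bound on the variation of the density is not needed for the level of such tests, but it is needed for any guarantee on their power.

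We next remove the reference density. Let $\mathscr F$ be the set of bounded, smooth, positive densities on $\mathbb R^q$. For $f\in\mathscr F$, let $\mu^f$ be the law of $f(X)$ when $X\sim f$. Define
$$\mathscr F(f^*,\eta)=\{f\in\mathscr F:\ \sup f\le\sup f^*+\eta,\ d_1(\mu^f,\mu^{f^*})\le\eta\}.$$
We keep the law of $(Y,Z)$ given $X$ fixed, and write $\operatorname{eff}(f)$ for the efficiency at the design $f$.

**Corollary 3.2.** *Suppose that Assumption 3.1 holds and that the alternative is homogeneous, meaning that $\mathbb E_0[s^2|X]$ is constant. For every $f^*\in\mathscr F$,*
$$\lim_{\eta\downarrow0}\ \sup\ \inf_{f\in\mathscr F(f^*,\eta)}\operatorname{eff}(f)=e_k(\mu^{f^*}),$$
*where the supremum is over tests that have order $k$ for every reference density in $\mathscr F$. The weight $u_{\mu^{f^*}}(f_X)$ attains this value in the limit.*

**Proposition 3.1.** *The following hold.*

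*(i) $e_2(\mu^f)=(\int f^2)^2/\int f^3$. For the $q$-variate normal density this equals $(3/4)^{q/2}$.*

*(ii) For the bivariate Student density with $\nu$ degrees of freedom,*
$$e_k(\mu^f)=1-\prod_{j=1}^{k-1}\left(\frac j{j+\theta}\right)^2,\qquad\theta=\frac\nu{\nu+2}.$$
*For the bivariate normal density, $e_k(\mu^f)=1-k^{-2}$.*

*(iii) Let $f$ be the $q$-variate normal density, and let $q\to\infty$ with $\log k=q/4+y\sqrt{q/8}+o(\sqrt q)$ for a fixed $y\in\mathbb R$. Then $e_k(\mu^f)\to\Phi(y)$, where $\Phi$ is the standard normal distribution function.*

At order two the optimal weight in Corollary 3.2 is $f_X$ itself. In this worst-case sense, no change of kernel or projection improves on the density weight in (2.1). Part (iii) shows that raising the order helps little when $q$ is large.

## 4 Multiplier bootstrap

We now construct tests that attain the bound. Let $K$ be a bounded, even, compactly supported kernel of order $l>q/2$. Choose $a$ so that $na^q\to\infty$ and $na^{2l}\to0$. Fix a bounded continuous function $\omega$ and a polynomial $u(t)=\sum_{j=2}^ku_jt^{j-1}$. For $2\le j\le k$, define
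$$A_{n,j}=\tfrac12(Y_1-Y_2)\{g(W_1)-g(W_2)\}\prod_{i=2}^j\omega(X_1)K_a(X_1-X_i).$$
Let $H_n$ be the symmetrization of $\sum_ju_jA_{n,j}$ as a function of $k$ observations, and let $\hat U_n$ be its $U$-statistic. Let $\hat H_i$ be the average of $H_n$ over the $k$-subsets that contain $i$. With independent standard normal multipliers $V_i$, put
$$\hat U_n^*=\frac kn\sum_{i=1}^nV_i(\hat H_i-\hat U_n).$$
Given the sample, $\sqrt n\hat U_n^*$ is normal with variance $\hat\sigma_n^2=k^2n^{-1}\sum_i(\hat H_i-\hat U_n)^2$. We reject when
$$\sqrt n|\hat U_n|>\max\{z_{\alpha/2}\hat\sigma_n,c_*\}.$$
The small fixed constant $c_*>0$ guards against a zero limiting variance.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds. Under every $P\in\mathscr N$,*
$$\sqrt n\hat U_n=\frac1{\sqrt n}\sum_{i=1}^n\zeta_P(\chi_i)+o_p(1),\qquad \zeta_P=\epsilon\{g(W)-\mathbb E[g(W)|X]\}\,u\big(\omega(X)f_X(X)\big),$$
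*and $\hat\sigma_n^2\to\mathbb E\zeta_P^2$ in probability. The test has asymptotic level $\alpha$ at every law in $\mathscr N$, and it has order $k$. Whenever $z_{\alpha/2}|\zeta_{P_r}|_r\ge c_*$,*
$$\operatorname{eff}(r)=\frac{\{\mathbb E_r[s^2u(\omega rf_0)]\}^2}{|s|_r^2\,\mathbb E_r[s^2u(\omega rf_0)^2]}.\tag{4.1}$$

This test is aimed at the direction $s$. The bound of Theorem 3.1 applies to directional and omnibus tests alike.

**Remark 4.1.** The loss is not intrinsic to the testing problem. Take $u(t)=t$ and replace $\omega$ by $1/\max\{\hat f,\delta\}$, where $\hat f$ is a uniformly consistent kernel density estimator computed from a separate subsample of size $o(n)$. The proof of Theorem 4.1 covers this choice. The weight in (4.1) becomes $\min\{f_X/\delta,1\}$. It lies in $[0,1]$, so for small $c_*$ the efficiency is at least $\mathbb E_r[s^21\{f_X(X)\ge\delta\}]/|s|_r^2$. This tends to one as $\delta\to0$, uniformly over $\mathscr R_\kappa$.

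## 5 Testing conditional independence

Consider $H_0^{CI}:Y\perp Z\,|\,X$. Let $\mathscr N^{CI}$ consist of the laws with a Lebesgue density that satisfy $H_0^{CI}$, have bounded smooth $f_X$, and have $x\mapsto f_{Y|X}(\cdot|x)$ and $x\mapsto f_{Z|X}(\cdot|x)$ smooth as maps into $L^1$. Take $P_0\in\mathscr N^{CI}$ and a bounded measurable function $\vartheta$, and put
$$s=\{\vartheta(Y)-\mathbb E_0[\vartheta(Y)|X]\}\{g(W)-\mathbb E_0[g(W)|X]\}.$$

**Theorem 5.1.** *Replace $\mathscr N$ by $\mathscr N^{CI}$, use the score above, and replace $Y$ by $\vartheta(Y)$ in Section 4. Then Theorems 3.1, 3.2 and 4.1 and Corollaries 3.1 and 3.2 remain true.*

The conditional independence process of Song and Yuan has influence function (2.1) with $\epsilon$ replaced by $1(Y\le y)-F_{Y|X}(y|X)$. Remark 3.1 applies to it with $1(Y\le y)$ in place of $Y$.

## 6 Numerical illustration

Table 6.1 evaluates the closed forms of Section 3.

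**Table 6.1.** Efficiency bounds for tests of order $k$.

| Designs | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|
| Density ratio varying by a factor $\kappa=10$ | 0.331 | 0.747 | 0.979 |
| Density ratio varying by a factor $\kappa=100$ | 0.039 | 0.145 | 0.443 |
| Bivariate normal profile | 0.750 | 0.889 | 0.960 |
| Bivariate Cauchy profile | 0.438 | 0.587 | 0.715 |

For the normal profile with $q=10$, the bound at order two is $(3/4)^5\approx0.237$. At its least favorable designs, a test of order two then needs more than four times the sample of an efficient test.

## 7 Conclusion

Among norm tests of order $k$, the minimax local efficiency at smooth null laws is the Christoffel quantity (2.2), and polynomial density weights attain it. The bound is a worst case over designs. The least favorable design depends on the test and is fixed as $n\to\infty$; it is smooth, but its derivatives may be large. The results do not cover orders that grow with $n$, and we do not know whether (3.1) can be dropped for non-Hilbertian norms.

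## Appendix A. Some definitions

For $h\in L^2(P_r)$, define the drift
$$(D_rh)(w)=\mathbb E_r[\zeta_r(\chi;w)h(\chi)].$$
We realize $\mathbb G_r(w)$ as $\mathbb W(\zeta_r(\cdot;w))$, where $\mathbb W$ is an isonormal process on $L^2(P_r)$. Then $D_rh=\mathbb E[\mathbb G_r\mathbb W(h)]\in\mathbb B$.

Fix $\delta>0$. Take a cube in $\mathbb R^q$ whose complement carries at most a share $\delta/2$ of each of the measures $dP_0$ and $s^2dP_0$. Divide it into $J$ equal subcubes. In the $j$th subcube choose a slightly smaller open cube $C_j$, so that the complement of $\bigcup_jC_j$ carries at most a share $\delta$ of each measure. Write $I_j=1(X\in C_j)$. Since $f_0$ and $\mathbb E_0[s^2|X]$ are bounded,
$$\mathbb E_0I_j+\mathbb E_0[s^2I_j]\le C/J.\tag{A.1}$$
Constants $C$ never depend on $J$ or on the levels $t$ introduced next.

Choose smooth functions $\rho_j$ with values in $[0,1]$, equal to one on $C_j$ and supported in the interior of the $j$th subcube. For $t\in\mathbb R^J$, put
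$$v_t=1+\sum_{j=1}^J(t_j-1)\rho_j,\qquad\lambda_t=\mathbb E_0v_t(X).$$
For $t\in(0,\infty)^J$, define
$$r_t=v_t/\lambda_t\in\mathscr R,\qquad b_j(t)=\lambda_t^kt_j^{-1}D_{r_t}(sI_j)\in\mathbb B.\tag{A.2}$$
We write $\varsigma_j$ for independent random signs, $\gamma_j$ for independent standard normal variables, and $\mathsf T_d$ for the Chebyshev polynomial of degree $d$.

## Appendix B. Proofs of theorems

**Proof of Theorem 3.1.**

*Step 1: random levels.* Split the support of $\mu$ into finitely many pieces of diameter at most $\eta/2$. By Carathéodory's theorem, the restriction of $\mu$ to each piece can be replaced by a finitely supported measure on that piece with the same integrals of $t^{-1},1,t,\dots,t^{2k-2}$. This preserves the normalization and $e_k(\mu)$, does not enlarge the support, and moves $\mu$ by at most $\eta/2$. We may therefore assume that $\mu$ has finite support.

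Let $\pi(d\tau)=\tau^{-1}\mu(d\tau)$. This is a probability measure with mean one, so $t_-\le1\le t_+$. Draw $t_1,\dots,t_J$ independently from $\pi$. Then $v_t$ takes values in $[t_-,t_+]$, and $r_t\in\mathscr R_\kappa$.

Put $R=1-u_\mu$ and $\phi(\tau)=\tau R(\tau)$. The normal equations for $u_\mu$ give
$$\int\phi(\tau)\tau^i\,d\pi=\int R(\tau)\tau^i\,d\mu=0,\qquad1\le i\le k-1.$$
By Lemma C.1, $b_j$ contains only the powers $1,\dots,k-1$ of $t_j$. Hence $\mathbb E[\phi(t_j)b_j(t)\,|\,t_i,i\ne j]=0$. Lemma C.2 therefore applies, with $d=k-1$, to
$$M(t)=\Big\|\sum_j\phi(t_j)b_j(t)\Big\|_0,\qquad N(t)=\mathbb E_\varsigma\Big\|\sum_j\varsigma_jb_j(t)\Big\|_0.$$

*Step 2: choice of the design.* Call $t$ *typical* if
$$\Big|\sum_j\iota_j\big(1\{t_j=\tau\}-\pi\{\tau\}\big)\Big|\le\delta$$
for every atom $\tau$ of $\pi$, both for $\iota_j=\mathbb E_0I_j$ and for $\iota_j=\mathbb E_0[s^2I_j]/|s|_0^2$. By (A.1) and Hoeffding's inequality, $t$ is atypical with probability at most $Ce^{-J/C}$.

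Lemma C.2 gives $\max N\le CJ^{k-1}\mathbb EN$. Thus, for large $J$, typical vectors contribute at least half of $\mathbb EN$. The lemma also gives $\mathbb EM\le C\mathbb EN$. It follows that some typical $t$ satisfies
$$M(t)\le2CN(t).\tag{B.1}$$
Fix this $t$ and put $r=r_t$. Drop the subscript $r$ from $D_r$, $\mathbb G_r$, $c_r$ and $\|\cdot\|_r$. Define
$$s_2=\sum_jR(t_j)sI_j,\qquad s_1=s-s_2.$$
Thus $s_1=u_\mu(t_j)s$ on $C_j$, and $s_1=s$ off the cubes.

In the next estimates, the constants in $O(\delta)$ depend only on $\mu$ and $k$. Typicality gives $\lambda_t=1+O(\delta)$. It also gives $\mathbb E_r[s^2F(r)]=|s|_0^2\{\int F\,d\mu+O(\delta)\}$, uniformly over $1$-Lipschitz functions $F$ with $|F(1)|\le1$. Hence $r\in\mathscr R(\mu,O(\delta))$ and $|s|_r^2=|s|_0^2\{1+O(\delta)\}$. In the same way,
$$|s_1|_r^2=|s|_0^2\Big\{\int u_\mu^2\,d\mu+O(\delta)\Big\}=|s|_0^2\{e_k(\mu)+O(\delta)\}.\tag{B.2}$$

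*Step 3: the drift of $s_2$ is small.* Put $\psi_j=sI_j/|sI_j|_r$, with $\psi_j=0$ if the denominator vanishes. The nonzero $\psi_j$ are orthonormal. By (A.2),
$$Ds_2=\lambda_t^{-k}\sum_j\phi(t_j)b_j(t),\qquad\lambda_t^{-k}b_j(t)=t_j^{-1}|sI_j|_r\,D\psi_j.$$
By (A.1), $t_j^{-1}|sI_j|_r\le CJ^{-1/2}$. We now use (B.1), the equivalence of the seminorms, the contraction principle, and the domination of Rademacher averages by Gaussian averages. Together they yield
$$\|Ds_2\|\le CJ^{-1/2}\,\mathbb E\Big\|\sum_j\gamma_jD\psi_j\Big\|.\tag{B.3}$$
The Gaussian sum has the law of $\sum_j\mathbb W(\psi_j)D\psi_j$, which is the conditional expectation of $\mathbb G$ given $\mathbb W(\psi_1),\dots,\mathbb W(\psi_J)$.

*Step 4: power.* By contiguity and Le Cam's third lemma, the upper limit of the power is at most $\mathbb P(\|\mathbb G+Ds\|\ge c)$. We claim that there is a threshold $c'$ such that, as $J\to\infty$,
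$$\mathbb P(\|\mathbb G+Ds\|\ge c)\le\mathbb P(\|\mathbb G+Ds_1\|\ge c')+o(1),\qquad\mathbb P(\|\mathbb G\|\ge c')\le\alpha+o(1).\tag{B.4}$$

Suppose first that (3.1) holds, and denote its infimum by $p_*$. Any linear functional of $\mathbb G$ dominated by the seminorm has standard deviation at most $c/z_{\alpha/2}$. The Gaussian Poincaré inequality then gives $\operatorname{Var}\|\mathbb G\|\le c^2/z_{\alpha/2}^2$. Since $\mathbb P(\|\mathbb G\|<c)\ge1-\alpha$, Chebyshev's inequality gives $\mathbb E\|\mathbb G\|\le Cc$. By (B.3) and Jensen's inequality, $\|Ds_2\|\le\delta_Jc$ with $\delta_J=CJ^{-1/2}$.

Take $c'=(1-\delta_J)c$. The first part of (B.4) is then the triangle inequality. The function $y\mapsto\mathbb P(\|\mathbb G\|<y)$ is log-concave, because Gaussian measures are log-concave (Borell, 1974). Therefore
$$\mathbb P(\|\mathbb G\|<c')\ge(1-\alpha)^{1-2\delta_J}p_*^{2\delta_J}\to1-\alpha,$$
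which is the second part.

Suppose instead that the seminorm is Hilbertian. Let $\Sigma=DD^*$ be the covariance operator of $\mathbb G$ in the associated Hilbert space, and let $\Lambda$ be its Hilbert–Schmidt norm. If $\Lambda=0$, the limiting power is zero, so assume $\Lambda>0$. The operator $\sum_jD\psi_j\otimes D\psi_j$ has rank at most $J$ and is dominated by $\Sigma$. Its trace is therefore at most $\sqrt J\Lambda$, and (B.3) gives $\|Ds_2\|^2\le CJ^{-1/2}\Lambda$. We also have $\|Ds_1\|^2\le C\Lambda$ and $\mathbb E\langle\mathbb G,Ds_2\rangle^2\le\Lambda\|Ds_2\|^2$. Consequently,
$$\mathbb E\big|\,\|\mathbb G+Ds\|^2-\|\mathbb G+Ds_1\|^2\big|\le CJ^{-1/4}\Lambda.$$
Take $c'=\max\{c^2-J^{-1/8}\Lambda,0\}^{1/2}$. Markov's inequality gives the first part of (B.4).

For the second part, we use the inequality of Carbery and Wright (2001). It states that a nonzero quadratic polynomial $Q$ in Gaussian variables satisfies $\mathbb P\{|Q|\le y(\mathbb EQ^2)^{1/2}\}\le Cy^{1/2}$, with a constant free of the dimension. Apply it to $Q=\|\mathbb G\|^2-c^2$, which has $\mathbb EQ^2\ge2\Lambda^2$. This gives $\mathbb P(\|\mathbb G\|\ge c')\le\alpha+CJ^{-1/16}$ and proves (B.4).

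By the Cameron–Martin formula and the symmetry of the event,
$$\mathbb P(\|\mathbb G+Ds_1\|\ge c')=e^{-|s_1|_r^2/2}\,\mathbb E\big[1\{\|\mathbb G\|\ge c'\}\cosh\mathbb W(s_1)\big].$$
The Neyman–Pearson lemma bounds this by $\beta_{\alpha'}(|s_1|_r)$, where $\alpha'=\mathbb P(\|\mathbb G\|\ge c')$. The limiting power is thus at most $\beta_\alpha(|s_1|_r)+o(1)$. The function $\beta_\alpha$ is continuous and strictly increasing on $[0,\infty)$. In view of (B.2), taking $\delta$ small and then $J$ large completes the proof. ∎

**Proof of Theorem 4.1.** Write $f=f_X$, $f_a=K_a*f$ and $\bar g(x)=\mathbb E[g(W)|X=x]$. The function $\bar g$ is bounded and smooth. Under $H_0$,
$$\mathbb E\big[(Y_1-Y_2)\{g(W_1)-g(W_2)\}\,\big|\,\chi_1,X_2\big]=\{Y_1-m(X_2)\}\{g(W_1)-\bar g(X_2)\}.\tag{B.5}$$
Taylor expansion and the order of $K$ give, uniformly in $x$,
$$\int K_a(x-x')\{m(x)-m(x')\}\{\bar g(x)-\bar g(x')\}f(x')\,dx'=O(a^l).$$
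Hence $\mathbb EA_{n,j}=O(a^l)=o(n^{-1/2})$, and $\mathbb E[A_{n,j}|\chi_i]=O(a^l)$ for $i\ge3$. By (B.5),
$$\mathbb E[A_{n,j}|\chi_1]=\tfrac12(\omega^{j-1}f_a^{j-2})(X_1)\int K_a(X_1-x)\{Y_1-m(x)\}\{g(W_1)-\bar g(x)\}f(x)\,dx,$$
$$\mathbb E[A_{n,j}|\chi_2]=\tfrac12\int K_a(x-X_2)\{Y_2-m(x)\}\{g(W_2)-\bar g(x)\}(\omega^{j-1}f_a^{j-2}f)(x)\,dx.$$
Both expressions converge pointwise to $\frac12\epsilon(g-\bar g)(\omega f)^{j-1}$, evaluated at the conditioning observation. Both are dominated by $C(1+|\epsilon|)$. Thus $k\mathbb E[H_n|\chi_1]\to\zeta_P$ in $L^2(P)$, which verifies Assumption 3.3.

Next, $|A_{n,j}|\le C(1+|\epsilon_1|+|\epsilon_2|)a^{-q(j-1)}$, and $A_{n,j}$ vanishes unless $X_1,\dots,X_j$ lie within $Ca$ of each other. Condition on any $i\ge1$ of its $j$ arguments. Each integrated argument contributes a factor $Ca^q$, so the conditional expectation has second moment $O(a^{-q(i-1)})$. The $i$th Hoeffding term of $\sqrt n\hat U_n$ therefore has variance $O((na^q)^{-(i-1)})$. This tends to zero for $i\ge2$, which proves the linear representation.

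Given $\chi_1$, $\hat H_1$ is a $U$-statistic of order $k-1$. The same bounds give
$$\mathbb E\{\hat H_1-\mathbb E[H_n|\chi_1]\}^2\le C\sum_{i=1}^{k-1}(na^q)^{-i}\to0.$$
Hence $n^{-1}\sum_i\{k\hat H_i-\zeta_P(\chi_i)\}^2\to0$ in mean, and $\hat\sigma_n^2$ is consistent. The level and Assumption 3.2 follow, with the absolute value as the norm. Under $P_r$ we have $\zeta_{P_r}=s\,u(\omega rf_0)$, and Le Cam's third lemma gives (4.1).

The argument is unchanged if $\omega$ is replaced by functions $\omega_n$ converging uniformly to $\omega$. For Remark 4.1, condition on the separate subsample and pass to almost surely convergent subsequences. ∎

**Proof of Theorem 3.2.** Theorem 3.1 gives the upper bound. For the lower bound, use Theorem 4.1 with $u=u_\mu$ and $\omega=1/\max\{f_0,\delta\}$. For $r\in\mathscr R_\kappa$, the function $\omega rf_0$ lies in $[0,\kappa]$ and equals $r$ on $\{f_0\ge\delta\}$. The share of $s^2dP_r$ outside that set tends to zero with $\delta$, uniformly over $\mathscr R_\kappa$. As $\delta,\eta\to0$, both
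$$\mathbb E_r[s^2u(\omega rf_0)]/|s|_r^2\quad\text{and}\quad\mathbb E_r[s^2u(\omega rf_0)^2]/|s|_r^2$$
converge to $e_k(\mu)>0$, uniformly over $\mathscr R(\mu,\eta)$. Hence (4.1) applies for small $c_*$, and it converges to $e_k(\mu)$. ∎

**Proof of Corollary 3.1.** Put $d=k-1$ and
$$\theta=1\Big/\mathsf T_d\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad R(t)=\theta\,\mathsf T_d\Big(\frac{\kappa+1-2t/t_0}{\kappa-1}\Big).$$
Since $\frac{\kappa+1}{\kappa-1}=\cosh\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, we have $1-\theta^2=e_k^*(\kappa)$. Moreover $R(0)=1$, $|R|\le\theta$ on $[t_0,\kappa t_0]$, and $R(\tau_i)=(-1)^i\theta$ at points $t_0=\tau_0<\dots<\tau_d=\kappa t_0$.

Let $L_i$ be the Lagrange basis for these points. The sign of $L_i(0)$ is $(-1)^i$, so $\mu\{\tau_i\}=\theta|L_i(0)|$ defines a probability measure. Every $Q$ with $\deg Q\le d$ and $Q(0)=1$ satisfies
$$1\le\sum_i|L_i(0)Q(\tau_i)|=\theta^{-1}\int|Q|\,d\mu.$$
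Thus $\int Q^2d\mu\ge\theta^2$ and $e_k(\mu)\le1-\theta^2$. Choosing $t_0$ to normalize $\mu$ and applying Theorem 3.1 proves the first claim.

For the converse, take $u=1-R$. Every probability measure $\mu'$ on $[t_0,\kappa t_0]$ satisfies
$$\frac{(\int u\,d\mu')^2}{\int u^2\,d\mu'}\ge2\int u\,d\mu'-\int u^2\,d\mu'=1-\int R^2\,d\mu'\ge1-\theta^2.$$
Since $u\ge1-\theta>0$ on the interval, we can choose $\omega$ and $c_*$ as in the preceding proof. ∎

**Proof of Corollary 3.2.** With $\omega=1$ and $u=u_{\mu^{f^*}}$, formula (4.1) equals $(\int u\,d\mu^f)^2/\int u^2d\mu^f$. This converges to $e_k(\mu^{f^*})$ uniformly over $\mathscr F(f^*,\eta)$ as $\eta\to0$, which gives the lower bound.

For the upper bound, use Carathéodory's theorem as in Step 1. It gives a finitely supported $\mu'$ on $(0,\sup f^*]$, within $\eta/2$ of $\mu^{f^*}$, with the same moments up to order $2k-2$. Put $V=\int t^{-1}d\mu'$. The image $\mu$ of $\mu'$ under $t\mapsto Vt$ is normalized, and $e_k(\mu)=e_k(\mu^{f^*})$.

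Choose $f_0\in\mathscr F$ with $f_0\le1/V$, and with equality on a cube of volume $(1-\delta)V$. Theorem 3.1 gives $r\in\mathscr R(\mu,\delta)$ with $\operatorname{eff}(r)\le e_k(\mu)+\delta$. By homogeneity, $\mu_r$ is the law of $r(X)$ under $P_r$. The density $f=rf_0$ is at most $\sup f^*+\delta/V$, and it equals $r/V$ with $P_r$-probability at least $1-\kappa\delta$. Hence $f\in\mathscr F(f^*,\eta)$ for small $\delta$. ∎

**Proof of Proposition 3.1.** Part (i) is (2.2) with $u(t)=t$, together with Gaussian integration. Below we rescale the values of $f$ so that their maximum is one, and write $\mu$ for their law.

For (ii), we have $\mathbb P(|X|>y)=(1+y^2/\nu)^{-\nu/2}$, so $\mu[0,t]=t^\theta$. The normal case is $\theta=1$. Müntz's distance formula (Borwein and Erdélyi, 1995) states that, for exponents greater than $-1/2$,
$$\operatorname{dist}^2_{L^2[0,1]}\big(t^{\lambda_0},\operatorname{span}_j\,t^{\lambda_j}\big)=\frac1{2\lambda_0+1}\prod_j\Big(\frac{\lambda_j-\lambda_0}{\lambda_j+\lambda_0+1}\Big)^2.$$
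Take $\lambda_j=j+(\theta-1)/2$ for $0\le j\le k-1$, and multiply by $\theta$.

For (iii), $-\log t$ has a gamma law with shape $q/2$. Thus $\mu$ has the decreasing density $\varpi(t)=(\log1/t)^{q/2-1}/\Gamma(q/2)$ on $(0,1)$. Put $\sigma=k^{-2}$. The central limit theorem and Stirling's formula give, for every fixed real $B$,
$$\mu[0,\sigma q^B]\to1-\Phi(y),\qquad\sigma\varpi(\sigma)\ge q^{-1/2}/C.\tag{B.6}$$
For $0<b<1$, define
$$Q_{d,b}(t)=\mathsf T_d\Big(\frac{1+b-2t}{1-b}\Big)\Big/\mathsf T_d\Big(\frac{1+b}{1-b}\Big).$$
Then $Q_{d,b}(0)=1$, $|Q_{d,b}|\le1$ on $[0,1]$, and $|Q_{d,b}|\le2e^{-2d\sqrt b}$ on $[b,1]$. Taking $R=Q_{k-1,q\sigma}$ in (2.2) gives $1-e_k(\mu)\le\mu[0,q\sigma]+o(1)$. Hence $\liminf e_k(\mu)\ge\Phi(y)$.

Conversely, let $u\in\mathscr U_k$ satisfy $\int u^2d\mu=1$. Put $Q=Q_{kq^2,\sigma}$ and $F=Qu$, so that $\deg F\le2kq^2$. For large $q$, (B.6) gives
$$\int_0^{1/e}F^2\,dt\le\sup_{(0,1/e]}\frac{Q^2}\varpi\le\max\Big\{\frac1{\varpi(\sigma)},\,4e^{-4q^2}\Gamma(q/2)\Big\}\le Cq^{1/2}\sigma.$$
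A polynomial $F$ of degree $d$ on an interval of length $L$ satisfies the Nikolskii and Markov inequalities (Borwein and Erdélyi, 1995):
$$\max F^2\le(d+1)^2L^{-1}\int F^2,\qquad\max|F'|\le2d^2L^{-1}\max|F|.$$
On $[0,1/e]$ they yield $|F|\le Cq^3$ and $|F'|\le Ck^2q^7$. On $[0,1]$, Markov's inequality also gives $|Q'|\le2k^2q^4$. Since $F(0)=0$ and $Q(0)=1$, it follows that $|u|\le C/q$ on $[0,\sigma q^{-8}]$. By the Cauchy–Schwarz inequality and (B.6),
$$\Big|\int u\,d\mu\Big|\le C/q+\mu(\sigma q^{-8},1]^{1/2}\to\Phi(y)^{1/2}.$$
This is uniform in $u$, so $\limsup e_k(\mu)\le\Phi(y)$. ∎

**Proof of Theorem 5.1.** Apart from square integrability, the proof of Theorem 3.1 uses only two properties of $s$: that $\mathbb E_0[s|X]=0$, and that $\mathbb E_0[s^2|X]$ is bounded. It uses the null class only through the laws (C.1) and their reweightings by $v_t$. These belong to $\mathscr N^{CI}$ when $P_0$ does.

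Under $\mathscr N^{CI}$, the variable $\vartheta(Y)$ satisfies $H_0$ with a smooth regression function and bounded errors. The proof of Theorem 4.1 does not use a density for the response, so it applies as well. The remaining statements follow from these two theorems as before. ∎

## Appendix C. Lemmas and proofs

**Lemma C.1.** *Suppose that Assumptions 3.1–3.3 hold. Each $b_j$ in (A.2) extends to a $\mathbb B$-valued polynomial on $\mathbb R^J$ of total degree at most $k-1$. This polynomial vanishes when $t_j=0$.*

**Proof.** Fix $w$ and define
$$\xi_{n,t}(\chi)=k\int H_{n,w}(\chi,\chi_2,\dots,\chi_k)\prod_{i=2}^kv_t(x_i)\,dP_0(\chi_i).$$
This is a polynomial in $t$ of degree at most $k-1$, with coefficients in $L^2(P_0)$. By Assumption 3.3(ii), it converges to $\lambda_t^{k-1}\zeta_{r_t}(\cdot;w)$ for every $t\in(0,\infty)^J$. The coefficients of such a polynomial are fixed linear combinations of its values at finitely many points of $(0,\infty)^J$. Hence $\xi_{n,t}$ converges, for every $t\in\mathbb R^J$, to a polynomial $\xi_t$. For positive $t$ we have
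$$b_j(t)(w)=\mathbb E_0[\xi_tsI_j],$$
so $b_j$ is a polynomial. Its coefficients lie in $\mathbb B$ by the same interpolation argument.

It remains to prove the vanishing. Let $U_Y$ and $U_Z$ be uniform densities on boxes in $\mathbb R$ and $\mathbb R^p$. Let $\theta_1,\theta_2$ be smooth functions with values in $[0,1]$ and compact support in $C_j$, such that $\theta_1=1$ on the support of $\theta_2$. Define $P'$ by the covariate density $f_0$ and the conditional densities
$$f'_{Z|X}=\{1-\theta_1(x)\}f_{Z|X}+\theta_1(x)U_Z,\qquad f'_{Y|W}=\{1-\theta_2(x)\}f_{Y|W}+\theta_2(x)U_Y.\tag{C.1}$$
Under $P'$, the mean of $Y$ given $W$ is $(1-\theta_2)m+\theta_2\int yU_Y(y)\,dy$, which is a smooth function of $x$ alone. The ratio $\varrho=dP'/dP_0$ equals one for $x\notin C_j$. It is bounded uniformly in $\theta_1$ and $\theta_2$, because $f_{Z|X}$ and $f_{Y|W}$ are continuous and positive, and $z$ is confined to a box wherever $\theta_2\varrho\ne0$.

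Therefore $r_t\varrho\,dP_0$ belongs to $\mathscr N$ for every positive $t$. By Assumption 3.3(i), the polynomial
$$\int H_{n,w}(\chi_1,\dots,\chi_k)\prod_{i=1}^kv_t(x_i)\varrho(\chi_i)\,dP_0(\chi_i)$$
tends to zero for every positive $t$. All its coefficients then tend to zero.

Differentiate it in $t_j$ and set $t_j=0$. Now $v_t=0$ on $C_j$, so $v_t\varrho=v_t$, and the derivative equals $\mathbb E_0[\xi_{n,t}\rho_j\varrho]$. Hence $\mathbb E_0[\xi_t\rho_j\varrho]=0$. The same holds with $\varrho\equiv1$, and subtraction gives
$$\mathbb E_0[\xi_t(\varrho-1)]=0\qquad\text{when }t_j=0.$$
Let $\theta_1$ and $\theta_2$ tend to the indicator of an open box $B\subset C_j$. By dominated convergence,
$$\int_B\iint f_0(x)\big\{\xi_t(y,x,z)-\mathbb E_0[\xi_t|X=x]\big\}U_Y(y)U_Z(z)\,dy\,dz\,dx=0.$$
The three boxes are arbitrary, so $\xi_t=\mathbb E_0[\xi_t|X]$ almost surely on $\{X\in C_j\}$. Since $\mathbb E_0[s|X]=0$, we conclude that $b_j(t)(w)=0$. ∎

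**Lemma C.2.** *Let $t_1,\dots,t_J$ be i.i.d. with a finitely supported law $\pi$. Let $b_1,\dots,b_J$ be polynomials in $t$ of degree at most $d$, with values in a seminormed space. Suppose that a real function $\phi$ satisfies $\mathbb E[\phi(t_j)b_j(t)\,|\,t_i,i\ne j]=0$ for every $j$. Put*
$$M(t)=\Big\|\sum_j\phi(t_j)b_j(t)\Big\|,\qquad N(t)=\mathbb E_\varsigma\Big\|\sum_j\varsigma_jb_j(t)\Big\|.$$
*Then $\mathbb EM\le C\mathbb EN$ and $\max N\le CJ^d\mathbb EN$, where the maximum is over the support of $t$ and $C$ depends only on $d$, $\pi$ and $\phi$.*

**Proof.** For $j\in S\subset\{1,\dots,J\}$, let $b_j^S=\mathbb E[b_j\,|\,t_j,t_{S^c}]$. Write the Hoeffding expansion of $b_j$ in the coordinates other than $t_j$ as $\sum_{|A|\le d}b_{j,A}$. Then $b_j^S$ is the sum of the terms with $A\cap S=\emptyset$.

Let $S$ include each index independently with probability $\theta$. We obtain
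$$\theta^{-1}\mathbb E_S\sum_{j\in S}\phi(t_j)b_j^S=\sum_j\phi(t_j)\sum_{|A|\le d}(1-\theta)^{|A|}b_{j,A}.$$
The right side is a polynomial in $\theta$ of degree at most $d$, and its value at zero is $\sum_j\phi(t_j)b_j$. Lagrange extrapolation from the points $\theta=i/(d+1)$, $1\le i\le d+1$, gives
$$\mathbb EM\le C\max_S\mathbb E\Big\|\sum_{j\in S}\phi(t_j)b_j^S\Big\|.\tag{C.2}$$

Fix $S$. For an atom $\tau$ of $\pi$ and $j\in S$, put
$$B_j(\tau)=\pi\{\tau\}^{-1}\mathbb E\big[1\{t_j=\tau\}b_j\,\big|\,t_{S^c}\big].$$
This is the value of $b_j^S$ at $t_j=\tau$. The hypothesis gives $\sum_\tau\pi\{\tau\}\phi(\tau)B_j(\tau)=0$. Therefore
$$\sum_{j\in S}\phi(t_j)b_j^S=\sum_\tau\phi(\tau)\sum_{j\in S}\big(1\{t_j=\tau\}-\pi\{\tau\}\big)B_j(\tau).$$
Given $t_{S^c}$, the terms of the inner sum are independent and centered. We apply symmetrization and contraction, then Jensen's inequality, then contraction again:
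$$\begin{aligned}\mathbb E\Big\|\sum_{j\in S}\big(1\{t_j=\tau\}-\pi\{\tau\}\big)B_j(\tau)\Big\|&\le2\,\mathbb E\Big\|\sum_{j\in S}\varsigma_jB_j(\tau)\Big\|\\&\le\frac2{\pi\{\tau\}}\,\mathbb E\Big\|\sum_{j\in S}\varsigma_j1\{t_j=\tau\}b_j\Big\|\le\frac2{\pi\{\tau\}}\,\mathbb EN.\end{aligned}$$
Summing over $\tau$ and using (C.2) proves the first claim.

For the second claim, note that $N(t)$ is a seminorm of the vector $b(t)=(b_1(t),\dots,b_J(t))$. By its Hoeffding expansion, $b(t)$ is a signed sum of at most $CJ^d$ conditional expectations $\mathbb E[b|t_A]$ with $|A|\le d$. At every point of the support, each of these has seminorm at most $(\min_\tau\pi\{\tau\})^{-d}\,\mathbb EN$. ∎
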